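\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem,hyperref}
\usepackage[margin=.9in]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\e}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Subexponential Learning of Analytic Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Taylor polynomials can learn an analytic function of one variable from sampled values. In $d$ variables they need exponentially many coefficients, even when all derivatives of the target are bounded by one, and so does every other fixed linear model. We prove that learning does not require exponentially many samples. Under the uniform distribution on the cube, the Gaussian distribution, and other smooth product distributions, such functions can be learned to any fixed accuracy from $e^{o(d)}$ independent, possibly noisy, samples. In particular, randomized $L^p$ approximation of infinitely differentiable functions is free of the curse of dimensionality for every finite $p$, although the curse is known to hold for $p=\infty$. The proof bounds the metric entropy of the class, and uses only mixed derivatives of order at most three in each variable.
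\end{abstract}

\section{Introduction}

Smoothness lets a learner infer the values of a function at points it has not seen. Schmidt \cite{schmidt} takes this principle to its extreme: when the derivatives of a function on the line grow at most geometrically, samples near one point yield a Taylor polynomial with small expected error. That result is qualitative, one-dimensional and noiseless. For learning, the natural next question is whether such strong smoothness still helps when there are many variables.

The known results suggest that it does not. Consider functions on $[0,1]^d$ whose partial derivatives of all orders are bounded by one. Taylor expansion approximates them to fixed accuracy with $e^{O(d)}$ coefficients. Novak and Wo\'zniakowski \cite{nw} proved that uniform approximation requires exponentially many measurements, and Kunsch \cite[Corollary 2.20]{kunsch} extended this to randomized algorithms. Weimar \cite{weimar} proved an exponential lower bound for deterministic $L^p$ approximation on the larger class whose derivatives are bounded in $L^p$. Subexponential upper bounds, such as those of Vyb\'iral \cite{vybiral}, concern smaller classes; see \cite[Section 8]{ku} for a recent survey. To our knowledge, no bound better than exponential was available for the class itself in any $L^p$ norm.

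We show that $e^{o(d)}$ random samples suffice for every finite $p$. The mechanism differs from the usual one. Randomization removes the curse for monotone functions because they are close to low degree expansions (\cite{bt}, \cite[Ch.\ 4]{kunsch}). Our class is not close to any linear space of subexponential dimension (Remark \ref{rem:linear}). Nonetheless, each of its members can be described to fixed accuracy with $e^{o(d)}$ bits.

The argument is by contradiction. A family needing exponentially many bits would produce a Hilbert space valued function whose correlations decay exponentially under Gaussian noise. Boundedness prevents the gradient of a smooth function from turning freely through many dimensions, and this lets us steer the noise so that the decay almost stops. Switching the steering off creates a corner in the logarithm of the correlation along an analytic curve. An inequality of Carleman type shows that a bounded analytic function of moderate growth cannot have such a corner.

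Section \ref{sec:background} defines the functions and measures and collects facts about Gaussian noise. Section \ref{sec:main} states and proves the theorem.

\section{Background}\label{sec:background}

\subsection{Smooth Functions of Many Variables}

Fix an interval $I\subset\R$, which may be the whole line. In \cite{schmidt}, the $n$th derivative at the origin is bounded by $K^n$. We ask for such a bound throughout the domain, so that the size of the target does not grow with $d$, but we ask it of fewer derivatives.

\begin{definition}
For $K\geq1$, let $\Fc_d(K)$ be the set of $f:I^d\to\R$ such that, for every $\alpha\in\{0,1,2,3\}^d$, the derivative $\partial^\alpha f$ is continuous and $|\partial^\alpha f|\leq K^{|\alpha|}$.
\end{definition}

Taking $\alpha=0$ gives $|f|\leq1$. The class of \cite{nw} lies in $\Fc_d(1)$. Real analytic functions with Cauchy bounds $|\partial^\alpha f|\leq K^{|\alpha|}\alpha!$ lie in $\Fc_d(2K)$. The proof takes place in a mollified version of the class.

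\begin{definition}
For $B\geq 1$, put $a_k=B^kd^{(k-3)_+/2}$. Let $\Ec_d(B)$ consist of the smooth maps $\Phi$ from $\R^d$ to a finite dimensional real Hilbert space such that $|\partial^\alpha\Phi|\leq\prod_j a_{\alpha_j}$ for every multi-index $\alpha$.
\end{definition}

These maps extend to entire functions by their Taylor series. Tensors always carry the Euclidean (Hilbert--Schmidt) norm $|\cdot|$.

\subsection{$\Pc$-Learnability and the Curse of Dimensionality}

Following \cite{schmidt}, we ask for one algorithm and one sample size that work over a prescribed collection of measures. A problem suffers the \textit{curse of dimensionality} if, for some fixed accuracy and confidence and some $\kappa>0$, the necessary sample size is at least $e^{\kappa d}$ for infinitely many $d$.

\begin{definition}
For $L\geq1$, let $\Pc_d(L)$ be the set of laws of $(\tau_1(g_1),\ldots,\tau_d(g_d))$. Here the $g_j$ are independent standard Gaussians, and the $\tau_j:\R\to I$ are $C^3$ maps with $|\tau_j(0)|,|\tau_j'|,|\tau_j''|,|\tau_j'''|\leq L$.
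\end{definition}

The identity map gives the Gaussian measure, and the normal distribution function gives the uniform measure on the cube. All these measures are subgaussian, but subgaussianity alone would not be enough (Remark \ref{rem:atoms}).

\subsection{Gaussian Noise}

Let $\gamma$ be the standard Gaussian measure on $\R^d$, and write $\|\cdot\|$ for the $L^2(\gamma)$ norm. A \textit{$t$-pair} is a pair $(x,y)$ with
$$y=e^{-t/d}x+\sqrt{1-e^{-2t/d}}\,g,\qquad x,g\sim\gamma\ \text{ independent}.$$
We write $p_t(x,y)$ for its density with respect to $\gamma\otimes\gamma$, and set $P_tG(x)=\E(G(y)\mid x)$. This is the Ornstein--Uhlenbeck semigroup slowed by a factor $d$. If $G=\sum_nG_n$ is the decomposition by Hermite degree, then
\begin{equation}\label{eq:hermite}
P_tG=\sum_ne^{-nt/d}G_n,\qquad \|\nabla^kG\|^2=\sum_n n(n-1)\cdots(n-k+1)\|G_n\|^2 .
\end{equation}

A \textit{kernel} is a symmetric measurable function $Q\geq0$ on $\R^d\times\R^d$ with $\int Q(x,y)\,d\gamma(y)\leq1$ for almost every $x$. Its \textit{mass} is $\iint Q\,d\gamma\,d\gamma$, and $Q^n$ is its $n$th power as an operator on $L^2(\gamma)$.

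We use two classical results. The first is Borell's reverse hypercontractive inequality \cite{borell} (see also \cite{morss}). If $g,g'$ are standard Gaussian vectors with correlation $\varrho\in[0,1)$, then
\begin{equation}\label{eq:borell}
\gamma(A)\gamma(S)\leq\Pb(g\in A,\ g'\in S)^{1-\varrho}
\end{equation}
for all measurable $A,S$. The second is Bernstein's inequality \cite[Ch.\ 11]{boas}: an entire function $\varphi$ of exponential type at most $\sigma$ satisfies $\|\varphi'\|_{L^p(\R)}\leq\sigma\|\varphi\|_{L^p(\R)}$ for $1\leq p\leq\infty$.

\section{Subexponential Learning Theorem}\label{sec:main}

In Section \ref{subsec:theorem} we state the theorem, outline its proof, and deduce it from four lemmas. The lemmas are proved in Section \ref{subsec:lemmas}.

\subsection{The Theorem}\label{subsec:theorem}

\begin{theorem}\label{thm:main}
Fix $K,L\geq1$ and $\e,\kappa>0$. For all sufficiently large $d$ there is a finite set $\Hc\subset\Fc_d(K)$, with $\log|\Hc|\leq e^{\kappa d}$, such that the following hold for every $\mu\in\Pc_d(L)$ and $f\in\Fc_d(K)$.
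\begin{enumerate}
\item Some $h\in\Hc$ satisfies $\|f-h\|_{L^2(\mu)}\leq\e/2$.
\item Let $(x_1,y_1),\ldots,(x_n,y_n)$ be i.i.d.\ with $x_i\sim\mu$, $\E(y_i\mid x_i)=f(x_i)$ and $|y_i|\leq2$. Let $\hat h\in\Hc$ minimize $\sum_i(y_i-h(x_i))^2$. If $0<\delta<1$ and
$$n\geq648\,\e^{-4}\big(e^{\kappa d}+\log(2/\delta)\big),$$
then $\|f-\hat h\|_{L^2(\mu)}\leq\e$ with probability at least $1-\delta$.
\end{enumerate}
\end{theorem}

\begin{remark}
Since $\kappa$ is arbitrary, the sample complexity is $e^{o(d)}$. Since $|f-\hat h|\leq2$, the same conclusion holds in $L^p(\mu)$ for every finite $p$. This includes the absolute error cost of \cite{schmidt}. The learner does not need to know $\mu$.
\end{remark}

We now outline the proof. After changing variables and mollifying, it is enough to bound separated subsets of $\Ec_d(B)$ in $L^2(\gamma)$. From a subset that is too large, we extract a random function $f$ with two properties: its covariance operator is exponentially small, and the low degree part of $\nabla f\otimes\nabla f$ is almost deterministic. We then ask whether $\nabla f(x)$ lies mostly in a subspace of bounded dimension determined by $x$ alone. If it does, we apply Lemma \ref{lem:core} to the map sending $x$ to the centered random variable $f(x)$. If it does not, we apply the same lemma to the gradient. Both cases end in a contradiction.

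The first lemma collects the calculus we need. Throughout, $o(1)$ refers to $d\to\infty$ with all other parameters fixed.

\begin{lemma}\label{lem:calculus}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Let $I=\R$ and $B\geq K$. Each $f\in\Fc_d(K)$ is within $CK^2/B^2$ of a member of $\Ec_d(B)$ in the uniform norm, where $C$ is an absolute constant.
\item For fixed $k$, we have $|\nabla^k\Phi|\leq(1+o(1))B^kd^{k/2}$, uniformly over $\Phi\in\Ec_d(B)$.
\item If $f\in\Ec_d(B)$ is scalar, then $\nabla f/(B\sqrt d)\in\Ec_d(2B)$.
\item Call $c\in\R^d$ \textit{regular} if $\sum_j|c_j|\leq2d$ and $\max_j|c_j|\leq d^{1/4}$. Fix $T\geq1$, let $0<\sigma^2\leq T/d$, and for complex $s$ put
\begin{equation}\label{eq:curve}
w_s(g)=\sqrt{1-s^2\sigma^2}\,c+s\sigma g .
\end{equation}
For large $d$, every regular $c$ and every scalar $F\in\Ec_d(B)$ satisfy
$$\E_{g\sim\gamma}\max_{|s-1|\leq1}|F(w_s(g))|^2\leq9e^{55B^2T}.$$
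\end{enumerate}
\end{lemma}

The second lemma is a version of the familiar device of reducing correlations by conditioning (see, e.g., \cite{rt}).

\begin{lemma}\label{lem:pinning}
Let $J$ be a positive integer, and let $\Gc$ be a finite subset of the unit ball of a real Hilbert space with $|\Gc|\geq2(3\sqrt J)^{3J}$. Then $\Gc$ has a subset with at least two elements whose uniform distribution has covariance operator of norm at most $1/J$.
\end{lemma}

The third lemma says that a steep direction of a bounded function recurs after noise. Its force is that the overlap $c_0$ does not depend on the amount of noise $T$. It is similar in spirit to the structure theorem for bounded functions on the discrete cube in \cite{dfko}.

\begin{lemma}\label{lem:recur}
For $B\geq1$ and $0<\beta<1$ there is $c_0>0$ with the following property. For each $T\geq 1$ there is $M$ such that the next statement holds for all large $d$. Let $f\in\Ec_d(B)$ be scalar, and let $v$ be a measurable unit vector field on a set $A_0\subset\R^d$ with $\ip{\nabla f(x)}{v(x)}\geq\beta\sqrt d$. Then there is a kernel $Q\leq Mp_T$, of mass at least $(\gamma(A_0)-\beta)/2$, which vanishes outside
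$$D=\{(x,y)\in A_0\times A_0:\ |\ip{v(x)}{v(y)}|\geq c_0\}.$$
\end{lemma}

The last lemma is the main step. On a first reading one may take $U=\Phi$. Then (H2) says that correlations decay exponentially, and (H3) says that a reweighting of the noise, bounded independently of $d$, almost stops the decay.

\begin{lemma}\label{lem:core}
Fix $B\geq1$ and $0<\lambda\leq1$. Along a sequence of dimensions $d\to\infty$, let $\Phi\in\Ec_d(B)$, and let $U$ be a measurable map from $\R^d$ to the unit ball of the same Hilbert space. For a kernel $Q$ put
$$m(Q)=\iint Q(x,y)\ip{U(x)}{U(y)}^2\,d\gamma(x)\,d\gamma(y).$$
The following conditions cannot all hold.
\begin{enumerate}[label=(H\arabic*)]
\item $\E\ip{U(x)}{\Phi(y)-U(y)}^2=o(1)$ for $t$-pairs $(x,y)$, uniformly in $t>0$.
\item $\E\ip{U(x)}{U(y)}^2\leq e^{-\lambda t}+o(1)$ for $t$-pairs $(x,y)$, uniformly in $t>0$.
\item For every $\eta>0$ there are $T$ and $M$ such that, for all large $d$, some kernel $Q\leq Mp_T$ has $m(Q)\geq8e^{-\eta T}$.
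\end{enumerate}
The same is true if $\Phi$, $U$ and $Q$ depend on a finitely valued random parameter $\omega$, independent of the pairs, and the expectations and $m(Q)$ are also averaged over $\omega$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $B\geq1$, $\e_0>0$ and $0<\lambda\leq1$. Let
$$N=\binom{d+\lfloor\lambda d\rfloor}{d}\leq(2e/\lambda)^{\lambda d}$$
be the dimension of the polynomials of degree at most $\lambda d$. We first prove the following claim.
\begin{equation}\label{eq:claim}
\parbox{.85\textwidth}{For large $d$, every set of scalar functions in $\Ec_d(B)$ that is $\e_0$-separated in $L^2(\gamma)$ has at most $\exp(d^3N)$ elements.}
\end{equation}
Suppose that larger sets exist along a sequence of dimensions. We may take them to be finite.

Put $\Phi_f=\nabla f/(B\sqrt d)$. The part of $\Phi_f\otimes\Phi_f$ of Hermite degree at most $\lambda d$ lies in the unit ball of a space of dimension $d^2N$. That ball is covered by $(1+2d)^{d^2N}$ balls of radius $1/d$. Keep the functions belonging to the most popular ball, and apply Lemma \ref{lem:pinning} with $J=dN$. Enough functions remain for this, because $\log N=O(d)$.

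We obtain a set of at least two functions, and from now on $f$ is uniform on this set. Its covariance operator on $L^2(\gamma)$ has norm at most $1/(dN)$, and $\E\|f-\E f\|^2\geq\e_0^2/4$. Moreover, if $\Sigma(x)=\E_f\,\Phi_f(x)\otimes\Phi_f(x)$, then
\begin{equation}\label{eq:low}
\big\|(\Phi_f\otimes\Phi_f-\Sigma)_{\leq\lambda d}\big\|\leq2/d\qquad\text{for every }f .
\end{equation}

The matrix $\Sigma(x)$ is positive semidefinite with trace at most $1$. Let $\Pi_\theta(x)$ be the projection onto its eigenspaces with eigenvalue at most $\theta$. The complementary projection $\Pi_\theta^\perp(x)$ has rank at most $1/\theta$. Set
$$b_d(\theta)=\int\tr(\Pi_\theta\Sigma)\,d\gamma .$$
Pass to a subsequence along which $b_d(\theta)$ converges to a limit $b(\theta)$ for each $\theta\in\{1,\frac12,\frac13,\ldots\}$. Let $b=\lim_{\theta\to0}b(\theta)$.

\medskip\noindent\textit{Case 1: $b=0$.} Let $U(x)=\Phi(x)=\frac12(f(x)-\E f(x))$, regarded as a vector in the Hilbert space of random variables. This is a deterministic member of $\Ec_d(B)$, and (H1) is trivial. Put $\Psi=\Phi\otimes\Phi$, so that $\|\Psi\|\geq\|\Phi\|^2\geq\e_0^2/16$.

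The function $\Gamma(x,y)=\ip{\Phi(x)}{\Phi(y)}$ is the integral kernel of an operator with norm at most $1/(dN)$ and trace at most $1$. Hence $\iint\Gamma^4\leq\iint\Gamma^2\leq1/(dN)$. The projection onto degrees at most $\lambda d$ has an integral kernel $Z$ with $\iint Z^2=N$. By Cauchy--Schwarz,
$$\|\Psi_{\leq\lambda d}\|^2=\iint\Gamma^2Z\leq d^{-1/2}.$$
So $\ip{\Psi}{P_t\Psi}\leq e^{-\lambda t}+d^{-1/2}$, which is (H2).

For (H3), fix $\theta$, a small time $t_0$ and a large integer $\ell$. Take a $t_0$-pair $(c,x)$ and write $x=e^{-t_0/d}c+\sigma g$, where $\sigma^2\leq2t_0/d$. Express $g$ in a measurably chosen eigenbasis of $\Sigma(c)$. For each coordinate whose eigenvalue exceeds $\theta$, record which of $\ell$ intervals of equal Gaussian measure contains it. Resample $g$ conditionally on $c$ and this record, obtaining $g'$ and a corresponding point $y$.

The density $Q$ of $(x,y)$ is a kernel. It satisfies $Q\leq\ell^{1/\theta}p_{2t_0}$, since each record has probability at least $\ell^{-1/\theta}$ given $c$. It is positive semidefinite as an operator, since $x$ and $y$ are conditionally independent and identically distributed.

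Write $\Phi(x)=\E(\Phi(x)\mid c)+\sigma\nabla\Phi(c)g+R$. The Gaussian Poincar\'e inequality in $g$, followed by \eqref{eq:hermite}, gives
$$\E|R|^2\leq\sigma^2\,\E|\nabla\Phi(x)-\nabla\Phi(c)|^2\leq\sigma^2\frac{2t_0}{d}\|\nabla^2\Phi\|^2\leq4B^4t_0^2 .$$
Given $c$, the coordinates of $g-g'$ are independent and centered. The unrecorded ones have variance $2$, and the recorded ones have a variance $\e_\ell$ that tends to $0$ as $\ell\to\infty$. Also $|\partial_v\Phi(c)|^2\leq B^2d\ip{v}{\Sigma(c)v}$ for every vector $v$. It follows that
$$\|\Psi\|^2-\ip{\Psi}{Q\Psi}=\tfrac12\E|\Psi(x)-\Psi(y)|^2\leq2\,\E|\Phi(x)-\Phi(y)|^2\leq64B^4t_0\big(b_d(\theta)+\e_\ell+t_0\big).$$
Since $b=0$, given $\eta$ we can choose $\theta,\ell,t_0$ so that $\ip{\Psi}{Q\Psi}\geq e^{-\eta t_0}\|\Psi\|^2$ for all large $d$. Put $T=2kt_0$. Then $Q^k\leq\ell^{k/\theta}p_T$, and Jensen's inequality for the spectral measure gives
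$$m(Q^k)=\ip{\Psi}{Q^k\Psi}\geq e^{-\eta T/2}\|\Psi\|^2 .$$
This exceeds $8e^{-\eta T}$ for a large $k$ independent of $d$. So (H3) holds, contradicting Lemma \ref{lem:core}.

\medskip\noindent\textit{Case 2: $b>0$.} Choose $\theta_d\to0$ slowly enough that $b_d(\theta_d)\to b$. Take $\omega=f$, $\Phi=\Phi_f\in\Ec_d(2B)$, and $U(x)=\Pi_{\theta_d}(x)\Phi(x)$. Then $\E|U|^2\to b$, and for every $x$
\begin{equation}\label{eq:generic}
\E_f\,U(x)\otimes U(x)\preceq\theta_d\,\mathrm{Id}.
\end{equation}

For fixed $\theta$, split $\Phi-U=\Pi_\theta^\perp\Phi+(\Pi_\theta-\Pi_{\theta_d})\Phi$. By \eqref{eq:generic} and the rank bound on $\Pi_\theta^\perp$,
$$\E\ip{U(x)}{\Phi(y)-U(y)}^2\leq2\theta_d/\theta+2\big(b_d(\theta)-b_d(\theta_d)\big).$$
Letting $d\to\infty$ and then $\theta\to0$ proves (H1). Next, \eqref{eq:generic}, \eqref{eq:low} and \eqref{eq:hermite} give
$$\E\ip{U(x)}{\Phi(y)}^2=\E\ip{U\otimes U}{P_t\Sigma}+\E\ip{U\otimes U}{P_t(\Phi\otimes\Phi-\Sigma)}\leq\theta_d+\frac2d+e^{-\lambda t},$$
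where we used $\E_f\|\Phi\otimes\Phi-\Sigma\|^2\leq1$. Together with (H1), this proves (H2).

Finally, let $\beta=b/4$, $A_0=\{|U|\geq\beta\}$ and $v=U/|U|$. On $A_0$ we have $\ip{\nabla f}{v}=B\sqrt d\,|U|\geq\beta\sqrt d$. Also $\E_f\gamma(A_0)\geq\E|U|^2-\beta^2\geq3\beta$ for large $d$. Applying Lemma \ref{lem:recur} to each $f$ gives kernels $Q\leq Mp_T$ of average mass at least $\beta$, so that $m(Q)\geq c_0^2\beta^5$. This bound does not depend on $T$, so (H3) follows by taking $T$ large. Again we contradict Lemma \ref{lem:core}, and \eqref{eq:claim} is proved.

\medskip\noindent\textit{Conclusion.} As $\lambda$ is arbitrary, \eqref{eq:claim} bounds separated sets by $\exp(e^{o(d)})$. Let $\mu\in\Pc_d(L)$ be given by maps $\tau=(\tau_j)$. Composition with $\tau$ is an isometry from $L^2(\mu)$ into $L^2(\gamma)$. By the chain rule, it sends $\Fc_d(K)$ into the class $\Fc_d(2KL)$ on $\R^d$. Choose $B$ so that the error in Lemma \ref{lem:calculus}(a) is at most $\e/16$, and use \eqref{eq:claim} with $\e_0=\e/8$. We find that a maximal $\e/4$-separated set $\Hc_\mu\subset\Fc_d(K)$ in $L^2(\mu)$ has at most $\exp(e^{o(d)})$ elements, uniformly in $\mu$.

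The admissible maps $\tau_j$ are $L$-Lipschitz with $|\tau_j(0)|\leq L$. Discretizing their values on a grid gives a net of admissible maps, of radius $\e/(8Kd)$ in Gaussian $L^2$, with at most $\exp(d^{O(1)})$ elements. Let $\Hc$ be the union of the sets $\Hc_{\tilde\mu}$ over the measures $\tilde\mu$ built from this net. Then $\log|\Hc|\leq e^{o(d)}$. For $f,h\in\Fc_d(K)$,
$$\|f-h\|_{L^2(\mu)}\leq\|f-h\|_{L^2(\tilde\mu)}+2K\sum_j\|\tau_j-\tilde\tau_j\|,$$
which proves the first assertion.

The second assertion is the standard passage from a net to a learner (cf.\ \cite{bi}). The squared losses lie in $[0,9]$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ every empirical risk over $\Hc$ is within $\e^2/4$ of its mean. That mean is $\|f-h\|_{L^2(\mu)}^2$ plus a constant independent of $h$. Hence $\|f-\hat h\|^2_{L^2(\mu)}\leq\e^2/4+\e^2/2$.
\end{proof}

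\begin{remark}\label{rem:linear}
No fixed linear model of subexponential size can replace $\Hc$. Let $\mu=\nu^{\otimes d}$ with $\nu$ Gaussian or uniform, and put $e_\xi(x)=e^{i\ip{\xi}{x}}$. For independent uniform $\xi,\xi'\in\{\pm1\}^d$, we have $\E|\ip{e_\xi}{e_{\xi'}}|^2=\varrho^d$, where $\varrho=(1+|\hat\nu(2)|^2)/2<1$. By Cauchy--Schwarz for Hilbert--Schmidt operators, the projection of $e_\xi$ onto a space $W$ has mean squared norm at most $(\varrho^d\dim W)^{1/2}$. If $\dim W\leq\varrho^{-d}/4$, some $\cos\ip{\xi}{x}$ or $\sin\ip{\xi}{x}$ is therefore at $L^2(\mu)$ distance at least $1/2$ from $W$. These functions have all derivatives bounded by one.
\end{remark}

\begin{remark}\label{rem:atoms}
Some regularity of the measure is needed. Let $I=\R$, and let $\mu$ be uniform on $\{0,\pi\}^d$, which is a subgaussian product measure. Any assignment of signs to these points extends multilinearly in $\cos x_1,\ldots,\cos x_d$ to a member of $\Fc_d(1)$. Learning then takes on the order of $2^d$ samples.
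\end{remark}

\begin{remark}
Theorem \ref{thm:main} concerns the amount of data at fixed accuracy. The proof gives no explicit rate for the $o(d)$, and we make no claim about computational efficiency.
\end{remark}

\subsection{Proofs of Lemmas}\label{subsec:lemmas}

\begin{proof}[Proof of Lemma \ref{lem:calculus}]
(a) Let $Z$ have independent coordinates with density $\chi(u)$ proportional to $(\sin(u/4)/u)^4$, and put $\tilde f(x)=\E f(x+Z/(B\sqrt d))$. The density is even and has finite variance, and $\|\chi^{(k)}\|_{L^1}\leq1$ by Bernstein's inequality. Adding the noise one coordinate at a time and expanding to second order gives $|\tilde f-f|\leq K^2\E Z_1^2/(2B^2)$. To bound $\partial^\alpha\tilde f$, put up to three derivatives in each variable on $f$ and the rest on the density. Each of the latter costs a factor $B\sqrt d$.

(b) Group the $k$-tuples of indices by the multiplicities $k_1,\ldots,k_r$ of their distinct entries. Such a group has $O(d^r)$ members, and each contributes at most $B^{2k}d^{\sum(k_i-3)_+}$ to $|\nabla^k\Phi|^2$. The exponent $r+\sum(k_i-3)_+$ is less than $k$ unless all $k_i=1$. That last group contributes at most $B^{2k}d^k$.

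(c) The ratio $a_{k+1}/a_k$ is $B$ for $k\leq2$ and $B\sqrt d$ otherwise. Hence
$$|\partial^\alpha\nabla f|^2\leq B^2d\,\big(1+\#\{j:\alpha_j\geq3\}\big)\prod_ja_{\alpha_j}^2\leq B^2d\,4^{|\alpha|}\prod_ja_{\alpha_j}^2 .$$

(d) Fix $|s|\leq3$ and put $u=w_s(g)-c$. Its coordinates are independent, with $|\E u_j|\leq9T|c_j|/d$ and variance at most $9T/d$. Expanding $F$ about $c$,
$$\E|F(c+u)|^2\leq\prod_j\sum_{k,l\geq0}\frac{a_ka_l}{k!\,l!}\big|\E u_j^k\bar u_j^{\,l}\big|\leq\prod_j\Big(1+2B|\E u_j|+2B^2\E|u_j|^2+d^{-3/2}\,\E e^{2B\sqrt d|u_j|}\Big).$$
The last term collects the indices $k+l\geq3$, for which $a_ka_l\leq d^{-3/2}(B\sqrt d)^{k+l}$. For regular $c$ the exponential moments are bounded independently of $d$, and their finiteness justifies termwise integration. So the logarithm of the product is at most $36BT+18B^2T+o(1)\leq55B^2T$. Finally, by the mean value inequality on discs of radius one, the maximum of $|F(w_s(g))|^2$ over $|s-1|\leq1$ is at most $1/\pi$ times its area integral over $|s|\leq3$.
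\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pinning}]
Suppose there is no such subset. Give $\Gc$ the uniform distribution, and refine its trivial partition in rounds. Each cell with at least two elements has a unit direction in which its variance exceeds $1/J$. Split the cell by the coordinate in that direction, using at most $3\sqrt J$ intervals of length $1/\sqrt J$. In each new cell, the variance in that direction is at most $1/(4J)$. In orthogonal directions the average variance does not increase.

During the first $3J$ rounds there are at most $(3\sqrt J)^{3J}$ cells, so the singletons have probability at most $1/2$. Each round therefore lowers the average total variance of the cells by at least $3/(8J)$. The total decrease is at least $9/8$, whereas the initial variance is at most $1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:recur}]
We first show that there is $q_1=q_1(B,\beta,T)$ such that, for large $d$, every $x\in A_0$ satisfies
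\begin{equation}\label{eq:high}
\big|\ip{\nabla^qf(x)}{v(x)^{\otimes q}}\big|\geq(\beta\sqrt d/2)^q\quad\text{for some integer }q\in[T,q_1].
\end{equation}
Otherwise, take counterexamples with $q_1,d\to\infty$, and consider the functions $\varphi(u)=f(x+uv(x)/\sqrt d)$. By Lemma \ref{lem:calculus}(b), a subsequence converges locally with all derivatives. The limit satisfies $|\varphi^{(k)}|\leq B^k$ on $\R$ for all $k\geq0$, so it is entire and bounded by one on $\R$. It also satisfies $|\varphi^{(q)}(0)|\leq(\beta/2)^q$ for all $q\geq T$, so its exponential type is at most $\beta/2$. But $\varphi'(0)\geq\beta$, which contradicts Bernstein's inequality.

Next, put $c_1=\beta^2/(16Be^{2B^2})$ and $c_0=c_1^2/2$. We claim that if $A\subset A_0$ and $\gamma(A)\geq\beta$, then a $T$-pair satisfies
\begin{equation}\label{eq:edges}
\Pb\big((x,y)\in D\cap(A\times A)\big)\geq c_1^{2q_1}/2 .
\end{equation}
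Since $\sum_{q\geq1}2^{-q}=1$, there are a single $q\in[T,q_1]$ and a set $A'\subset A$ of measure at least $\beta2^{-q}$ on which \eqref{eq:high} holds. Let $G=d^{-q/2}\nabla^qf$ and $W=\pm\mathbf 1_{A'}v^{\otimes q}$, with the sign chosen pointwise to make $\ip{G(x)}{W(x)}\geq0$. Then $\int\ip GW\,d\gamma\geq(\beta^2/4)^q$ and $\|G\|\leq2B^q$.

For every fixed $k$, \eqref{eq:hermite} and Lemma \ref{lem:calculus}(b) give
$$\|G_{>4B^2d}\|^2\leq\frac{\|\nabla^kG\|^2}{(4B^2d-k)^k}\leq(1+o(1))B^{2q}4^{-k}.$$
So this tail is $o(1)$. On the remaining degrees, the eigenvalues of $P_{T/2}$ are at least $e^{-2B^2T}$. Hence, for large $d$,
$$\tfrac12(\beta^2/4)^q\leq2B^qe^{2B^2T}\|P_{T/2}W\|.$$
As $q\geq T$, this gives $\|P_{T/2}W\|\geq c_1^q$. On the other hand, $\|P_{T/2}W\|^2=\E\ip{W(x)}{W(y)}$ is at most $c_0^q$ plus the probability in \eqref{eq:edges}. This proves \eqref{eq:edges}.

Now let $M=4c_1^{-2q_1}$. Among kernels $Q\leq Mp_T\mathbf 1_D$, choose one of largest mass. It exists because the ratios $Q/p_T$ form a weak-$*$ compact set. Let $A$ be the set of $x\in A_0$ with $\int Q(x,y)\,d\gamma(y)\leq1/2$. Adding $(Mp_T-Q)/(2M)$ on $D\cap(A\times A)$ preserves all the constraints, so maximality forces $Q=Mp_T$ almost everywhere on that set. If $\gamma(A)\geq\beta$, then \eqref{eq:edges} gives $Q$ mass at least $2$, which is impossible. Thus $\gamma(A)<\beta$, and the mass of $Q$ is at least $\gamma(A_0\setminus A)/2$.
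\end{proof}

The proof of Lemma \ref{lem:core} uses the following local form of Carleman's classical formula (cf.\ \cite[Ch.\ 1]{boas}).

\begin{lemma}\label{lem:carleman}
Let $\varphi$ be holomorphic near the closed unit disc, with $\varphi(0)\neq0$ and $|\varphi|\leq1$ on $[-1,1]$. Put $H=\max_{|\zeta|\leq1}\log^+|\varphi(\zeta)|$. Then for $0<r<1/4$,
$$\int_r^{1/4}\log\frac1{|\varphi(u)|}\,\frac{du}{u^2}\leq4\pi^2\Big(2H+\frac1r\log\frac1{|\varphi(0)|}\Big).$$
\end{lemma}

\begin{proof}
Let $|\zeta|=r$ with $\operatorname{Im}\zeta>0$, and consider harmonic measure from $\zeta$ in the upper half disc. The arc has measure $\frac2\pi\arg\frac{1+\zeta}{1-\zeta}\leq2r$. At a point $u\in[r,1/4]$ of the diameter, the density is
$$\frac{\operatorname{Im}\zeta}{\pi}\Big(\frac1{|\zeta-u|^2}-\frac1{|1-u\zeta|^2}\Big)\geq\frac{\operatorname{Im}\zeta}{8\pi u^2}.$$
Call the integral in the statement $X$. Since $\log|\varphi|$ is subharmonic and is nonpositive on the diameter, we get $\log|\varphi(\zeta)|\leq2rH-|\operatorname{Im}\zeta|X/(8\pi)$. The same holds in the lower half disc. Averaging over $|\zeta|=r$ gives $\log|\varphi(0)|\leq2rH-rX/(4\pi^2)$.
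\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:core}]
Assume (H1)--(H3). Put $\Psi=U\otimes U$, and set
$$r=\tfrac14\exp(-10^5B^2/\lambda),\qquad\eta=\lambda r^2/64 .$$

\medskip\noindent\textit{Step 1: a steered walk with a nearly Gaussian midpoint.} We double the time until the walk stops getting closer to ordinary noise, much as one uses subadditivity in the entropy theory of random walks \cite{kv}. Say that a kernel $Q$ has \textit{type} $(T,a)$ if
$$Q\leq e^{aT}p_T\quad\text{and}\quad m(Q)\geq8e^{-\eta T}.$$
This forces $\eta T\geq1$ and $a\geq-\eta$. By (H3), there are kernels of a type independent of $d$.

Given $Q$ of type $(T,a)$, let $R$ be its restriction to the pairs with $\ip{U(x)}{U(y)}^2\geq e^{-\eta T}$. Then $m(R)\geq7e^{-\eta T}$. Since $|\Psi|\leq1$, Cauchy--Schwarz gives
$$m(R^2)=\E_\omega\|R\Psi\|^2\geq m(R)^2\geq49e^{-2\eta T}.$$
Let $\Lambda=\{R^2>e^{2(a-\eta)T}p_{2T}\}$. If $m(R^2\mathbf 1_{\Lambda^c})\geq8e^{-2\eta T}$, then $R^2\mathbf 1_{\Lambda^c}$ has type $(2T,a-\eta)$, and we repeat with this kernel. Because $a\geq-\eta$, the process stops after a number of steps bounded independently of $d$. Passing to a subsequence, we may assume that the final $(T,a)$ is fixed. At this stage $R^2\mathbf 1_\Lambda$ has average mass at least $e^{-2\eta T}$.

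Let $\Pb$ be the law of $(\omega,y,x,y')$ with density $p_T(y,x)p_T(x,y')$. Let $\Pb^*$ be the law with density proportional to $R(y,x)R(x,y')\mathbf 1_\Lambda(y,y')$. It has four properties.
\begin{enumerate}[label=(\roman*)]
\item We have $\Pb^*\leq e^{2(a+\eta)T}\Pb$, so events of $\Pb$-probability $o(1)$ have $\Pb^*$-probability $o(1)$.
\item The law of $(\omega,x)$ under $\Pb^*$ is at most $e^{2\eta T}$ times its law under $\Pb$. This is because the rows of $R$ integrate to at most one.
\item The conditional law of $x$ given $(\omega,y,y')$ under $\Pb^*$ is at most $e^{2\eta T}$ times that under $\Pb$. Indeed, the ratio of the conditional densities is at most $e^{2aT}p_{2T}(y,y')/R^2(y,y')$, and $(y,y')\in\Lambda$.
\item We have $|\ip{U(y)}{U(x)}|\geq e^{-\eta T/2}$, $\Pb^*$-almost surely.
\end{enumerate}

\medskip\noindent\textit{Step 2: an analytic curve through the midpoint.} Under $\Pb$, the point $x$ is conditionally Gaussian given $(y,y')$, with variance $\sigma^2=\tanh(T/d)$ in each coordinate. Write
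$$x=\sqrt{1-\sigma^2}\,c+\sigma g,$$
where the first term is the conditional mean. Under $\Pb$, both $c$ and $g$ are standard Gaussian, and $g$ is independent of $(\omega,y,y')$. Let $\nu$ be the conditional law of $g$ given $(\omega,y,y')$ under $\Pb^*$. By (iii), $\nu\leq e^{2\eta T}\gamma$.

With $w_s$ as in \eqref{eq:curve}, so that $w_1(g)=x$, define
$$\varphi(\zeta)=\ip{U(y)}{\Phi(w_{1+\zeta}(g))},$$
extending the inner product bilinearly. This function is holomorphic near the closed unit disc and is bounded by one on $[-1,1]$.

Let $\mathcal N$ be the event that $c$ is regular and $|\varphi(0)|\geq e^{-\eta T}$. By (H1), (i) and (iv), we have $\Pb^*(\mathcal N)=1-o(1)$. For regular $c$, Lemma \ref{lem:calculus}(d) and Jensen's inequality bound the quantity $H$ of Lemma \ref{lem:carleman}:
$$\E_\nu H\leq\tfrac12\log\big(1+9e^{2\eta T+55B^2T}\big)\leq30B^2T .$$
Since $\eta\leq r$, that lemma yields
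\begin{equation}\label{eq:upper}
\int_r^{1/4}\E^*\Big(\mathbf 1_{\mathcal N}\log\frac1{|\varphi(u)|}\Big)\frac{du}{u^2}\leq244\pi^2B^2T .
\end{equation}

\medskip\noindent\textit{Step 3: decay along the curve.} Fix $u\in[r,1/4]$ and put $s=1+u$. Define $t$ by
$$e^{-2t/d}=\frac{1-s^2\sigma^2}{1-\sigma^2}.$$
Since $\sigma^2/(1-\sigma^2)\geq T/d$, we have $t\geq uT$. Also $t\to(s^2-1)T/2$, so $t\leq T$ for large $d$. For independent standard Gaussians $g_1,g_2$,
\begin{equation}\label{eq:flow}
e^{-t/d}w_1(g_1)+\sqrt{1-e^{-2t/d}}\,g_2=w_s(g_3),
\end{equation}
where $g_3$ is standard Gaussian and has correlation $e^{-t/d}/s\leq1-u/2$ with $g_1$. Thus, under $\Pb$, moving along the curve has the same effect in law as adding noise for time $t$. In particular, $(y,w_s(g))$ is a $(T+t)$-pair under $\Pb$.

For fixed $(\omega,y,y')$, consider the sets
$$A=\big\{g:\ |P_t\Psi(w_1(g))|\leq e^{-\lambda t/2}\big\},\qquad S=\big\{g:\ \ip{U(y)}{U(w_s(g))}^2>e^{-\lambda t/4}\big\}.$$
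By (H2), $\E_\omega\|P_t\Psi\|^2\leq e^{-2\lambda t}+o(1)$. Markov's inequality and (ii) then give
$$\E^*\nu(A^c)\leq e^{2\eta T-\lambda t}+o(1)\leq e^{-4\eta T}+o(1).$$

By \eqref{eq:flow}, the conditional mean of $\ip{U(y)}{U(w_s(g_3))}^2$ given $g_1$ is $\ip{\Psi(y)}{P_t\Psi(w_1(g_1))}$. This is at most $e^{-\lambda t/2}$ when $g_1\in A$. So the probability that $g_1\in A$ and $g_3\in S$ is at most $e^{-\lambda t/4}$. Inequality \eqref{eq:borell} now gives
$$\gamma(A)\gamma(S)\leq e^{-\lambda u^2T/8}\leq e^{-8\eta T},$$
and therefore $\nu(A)\nu(S)\leq e^{-4\eta T}$. Since $\nu(S)\leq\nu(A^c)+\nu(A)\nu(S)$ and $\eta T\geq1$, we conclude that
$$\Pb^*(g\in S)\leq2e^{-4}+o(1).$$

Outside $S$ we have $|\ip{U(y)}{U(w_s(g))}|\leq e^{-\lambda uT/8}$. By (H1) and (i), the difference between this inner product and $\varphi(u)$ tends to zero in $\Pb^*$-probability. All these estimates are uniform in $u\in[r,1/4]$. Hence, for large $d$ and every such $u$,
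$$\Pb^*\big(\mathcal N\ \text{ and }\ |\varphi(u)|\leq e^{-\lambda uT/16}\big)\geq\tfrac12 .$$
The left side of \eqref{eq:upper} is therefore at least
$$\frac{\lambda T}{32}\int_r^{1/4}\frac{du}{u}=\frac{10^5}{32}B^2T>244\pi^2B^2T ,$$
a contradiction.
\end{proof}

\end{document}
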